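\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tc}{t_{\rm cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{Top-$K$ Ranking on Every Comparison Graph:\\ Sample Complexity and the Cover Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of the $K$ best of $n$ items from Bradley--Terry--Luce comparisons made on an arbitrary fixed graph. Jang, Kim, Suh and Oh gave a sufficient sample size that is tight on dense, well-balanced graphs. The best later guarantees for general graphs still depend on a spectral gap. We show that the sample size is governed by the cover time $\tc$ of the graph. Let $\Delta_K$ be the score separation. A variant of Rank Centrality, whose random walk reverses each comparison it crosses, succeeds once the number of comparisons is of order $\tc(\Delta_K^{-2}+\log\log n)$, even if each pair is compared only once. Every scheme needs order $\tc\Delta_K^{-2}/(\log\log n)^2$ comparisons. Our bounds match up to constants on expanders, tori of dimension at least three, and many other graphs. The same method attains the minimax rate of entrywise estimation on every graph, above a sample size of at most order $\tc\log\log n$. Ordinary Rank Centrality and maximum likelihood can both need polynomially more samples.
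\end{abstract}

\noindent\textbf{Keywords:} Bradley--Terry--Luce model, cover time, effective resistance, sample complexity, top-$K$ ranking.

\section{Introduction}

Rankings of players, products and language models are often built from pairwise comparisons. Frequently only the best few items matter, and the analyst has no control over which pairs were compared. Finding the best items calls for score estimates that are accurate in every coordinate. The question is how the number of comparisons needed depends on the graph of compared pairs.

Jang, Kim, Suh and Oh \cite{JKSO} addressed this in the Bradley--Terry--Luce (BTL) model. They proved a sufficient condition for the spectral method \emph{Rank Centrality} \cite{NOS} on a general graph, and showed that order $n\log n/\Delta_K^2$ comparisons are always necessary. The two bounds agree on Erd\H{o}s--R\'enyi graphs with $p\gtrsim\sqrt{\log n/n}$. On sparse, irregular or slowly mixing graphs they can differ by a power of $n$.

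Part of this gap is due to the estimators. Rank Centrality and the maximum likelihood estimator (MLE) have a small local bias, which can accumulate across a graph of large diameter and overwhelm the noise.

\medskip\noindent\textbf{Main contributions.}
We change one rule of Rank Centrality: when the walk moves from the loser of a comparison to its winner, that outcome is reversed. The stationary distribution then has an exact expression through likelihood ratios, and the bias no longer accumulates. For every connected graph we prove an upper bound on the sample size in terms of the cover time (Theorem~\ref{thm:upper}) and a graph-dependent lower bound (Theorem~\ref{thm:lower}). Together they determine the sample complexity within a factor $O((\log\log n)^3)$ for every graph and every $K$. They also determine the minimax entrywise error within a constant factor. Theorem~\ref{thm:sep} shows that neither Rank Centrality nor the MLE satisfies our upper bound.

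\medskip\noindent\textbf{Related work.}
On Erd\H{o}s--R\'enyi graphs, Chen and Suh \cite{CS} found the optimal sample size. Chen, Fan, Ma and Wang \cite{CFMW} showed that Rank Centrality attains it for all $p\gtrsim\log n/n$, and Chen, Gao and Zhang \cite{CGZ} found the sharp constants.

For general graphs with $L$ comparisons per edge, Hendrickx, Olshevsky and Saligrama \cite{HOS} identified effective resistance as the relevant quantity when $L$ is large. Y.~Chen \cite{Chen} proved entrywise resistance bounds for the MLE under an extra condition on second-order terms, and designed special algorithms for grids. Bounds involving degrees and spectral gaps appear in \cite{LSR,YCOM,LMS}.

The strongest general results we know are from October 2026. Let $\lambda_2$ be the spectral gap of the unnormalized Laplacian and $R_{ij}$ the effective resistance. Yang and Ma \cite{YM} show that Rank Centrality and the MLE recover the top $K$ items when $L\lambda_2\gtrsim\log^3n/\Delta_K^2$. Han, Luo and Xu \cite{HLX} show that, if $L\lambda_2/\log^2n\to\infty$, the MLE estimates each log score ratio with error of order
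\begin{equation}\label{eq:hlx}
\sqrt{\frac{R_{ij}\log n}{L}}+\frac{\log^2n}{L\lambda_2}.
\end{equation}
We compare with both in Section~\ref{sec:main}.

Several of our ingredients are classical. Ratios of counts are the standard unbiased estimators in discrete exponential families, and are closely tied to conditional inference \cite{And}, the usual remedy for incidental-parameter bias \cite{NS}. A walk that modifies the edges it crosses is a worm algorithm \cite{PS}. Counting orientations through matchings is due to Mihail and Winkler \cite{MW}, and such counts were related to the BTL model in \cite{IIM}. The link between cover times and the Gaussian free field is the theorem of Ding, Lee and Peres \cite{DLP}. Our main new tool is the expansion in Lemma~\ref{lem:exp}.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\delta_i$ for the $i$th standard basis vector. Constants $c,C,c_1,\dots$ and those hidden in $\lesssim$ and $\asymp$ are positive and depend only on the dynamic range $b$ below.

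\section{Problem Formulation}

\textbf{Comparison model and assumptions.}
\begin{itemize}
\item \emph{Scores.} There are $n\ge3$ items with unknown scores $w_i>0$. We assume $w_{\max}/w_{\min}\le b$ for a fixed $b>1$.
\item \emph{Graph.} The graph $\G=([n],\Ed)$ is connected and loopless. Parallel edges are allowed, so unequal numbers of comparisons per pair are covered.
\item \emph{Comparisons.} Each edge $\{i,j\}$ yields $L\ge1$ comparisons. Item $i$ wins each with probability $w_i/(w_i+w_j)$, and all outcomes are independent.
\end{itemize}

\noindent\textbf{Performance metric and goal.}
Let $w_{(1)}\ge\dots\ge w_{(n)}$ be the ordered scores and $\Delta_K=(w_{(K)}-w_{(K+1)})/w_{\max}$. Let $P_e$ be the probability that a scheme misses the top-$K$ set. The \emph{sample complexity} $S_\Delta$ is the least value of $L|\Ed|$ for which some scheme has $P_e\le1/10$ for all $w$ with $\Delta_K\ge\Delta$. For estimation we fix any reference item $r$ and use
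\[
\err(\hat w,w)=\max_i\Big|\frac{\hat w_i/\hat w_r}{w_i/w_r}-1\Big|.
\]

\noindent\textbf{Graph parameters.}
We use standard facts on electrical networks \cite{LP}. Put
\[
\Lap=\sum_{\{i,j\}\in\Ed}(\delta_i-\delta_j)(\delta_i-\delta_j)^\top,\qquad
R_{ij}=(\delta_i-\delta_j)^\top\Lap^{\dagger}(\delta_i-\delta_j),\qquad R=\max_{i,j}R_{ij}\le\frac2{\lambda_2}.
\]
The Gaussian free field is the centered Gaussian vector $\eta$ with $\eta_r=0$ and $\E(\eta_i-\eta_j)^2=R_{ij}$. Define
\[
M=\E\max_{i,j}(\eta_i-\eta_j),\qquad
M_0^2=\max_{T\subseteq[n],\,|T|\ge2}\ \log|T|\min_{i\ne j\in T}R_{ij},\qquad
q=1+\log_+\frac{R\log n}{M^2}.
\]
The cover time $\tc$ is the expected time for simple random walk to visit all of $\G$ from the worst starting vertex. By \cite{DLP}, with universal constants,
\begin{equation}\label{eq:dlp}
\tc\asymp|\Ed|M^2 .
\end{equation}
Up to a constant, $|\Ed|M_0^2$ is the Matthews bound on $\tc$ studied in \cite{KKLV}. We have
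\begin{equation}\label{eq:rel}
\sqrt R\lesssim M_0\lesssim M\lesssim\min\{\sqrt{R\log n},\ M_0\log\log n\}.
\end{equation}
The first inequality takes $|T|=2$, and the second is Sudakov's. The last follows from the union bound and Dudley's integral, since the metric $\sqrt{R_{ij}}$ has entropy at most $\min\{\log n,M_0^2/\varepsilon^2\}$ at scale $\varepsilon$. In particular, $q\lesssim\log\log n$ and $qM^2\lesssim R\log n$.

\section{Main Results}\label{sec:main}

Our estimator, \emph{Reversing Rank Centrality}, is described as a random walk in Section~\ref{sec:alg}. It has a closed form. Let $W\in\mathbb Z^n$ list the number of wins of each item. Let $N(x)$ be the number of ways to assign winners to all $L|\Ed|$ comparisons so that the win vector is $x$. Then
\begin{equation}\label{eq:est}
\hat w_i\ \propto\ N(W+\delta_r-\delta_i),
\end{equation}
and we return the $K$ items with the largest $\hat w_i$. There are no tuning parameters.

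\begin{theorem}\label{thm:upper}
For every connected graph and every $w$, the estimator \eqref{eq:est} satisfies the following.
\begin{enumerate}
\item[(a)] If $L\ge c_1R\log n$, then with probability at least $1-n^{-10}$,
\[
\Big|\log\frac{\hat w_i}{\hat w_j}-\log\frac{w_i}{w_j}\Big|\le c_2\sqrt{\frac{R_{ij}\log n}{L}}\qquad\text{for all }i,j.
\]
\item[(b)] If $L\ge c_1qM^2$, then $\E\,\err(\hat w,w)\le c_2M/\sqrt L$.
\item[(c)] If $L\ge c_3R\log n/\Delta_K^2$, then $P_e\le n^{-10}$. For $\epsilon\in(0,1)$, we have $P_e\le\epsilon$ whenever
\[
L|\Ed|\ \ge\ c_3\,\tc\Big(\frac1{\epsilon^2\Delta_K^2}+q\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:upper}. Theorem~1 of \cite{JKSO} requires
\[
L\gtrsim\Big(1+\frac{\sqrt n\,d_{\max}}{\gamma d_{\min}}\|P^2\|_{2,\infty}\Big)^2\frac{\log n}{d_{\max}\Delta_K^2}.
\]
Here $P$ is the random-walk matrix, $\gamma$ is its spectral gap, $d_{\min},d_{\max}$ are the extreme degrees, and $\|\cdot\|_{2,\infty}$ is the largest column norm. Some column of $P^2$ sums to at least one, so $\sqrt n\|P^2\|_{2,\infty}\ge1$. Also $R\le2/\lambda_2\le2/(\gamma d_{\min})$. Up to constants, that requirement therefore implies the first condition in (c).

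Since $R\le2/\lambda_2$, the same condition improves that of \cite{YM} by a factor of order at least $\log^2n$ on every graph, and by a power of $n$ on some. Part (a) removes the second term of \eqref{eq:hlx} and needs no spectral gap. Part (b) further replaces $R\log n$ by $M^2$, which the next result shows to be the right quantity.

\begin{theorem}\label{thm:lower}
Let $\G$ be any connected graph.
\begin{enumerate}
\item[(a)] Let $1\le K<n$ and $0<\Delta\le\frac16\min\{1,\log b\}$. If $L<M_0^2/(5\Delta^2)$, then every scheme has $P_e>1/10$ for some $w$ with $\Delta_K\ge\Delta$.
\item[(b)] If $L\ge c_4M^2$, then every estimator has $\sup_w\E\,\err(\hat w,w)\ge c_5M/\sqrt L$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. At least half the items have degree $d_i\le4|\Ed|/n$, and $R_{ij}\ge1/d_i$. Hence
\begin{equation}\label{eq:nlogn}
|\Ed|M_0^2\gtrsim n\log n,
\end{equation}
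so (a) contains the lower bound of order $n\log n/\Delta^2$ in \cite{CS,JKSO}.

Combining the theorems with \eqref{eq:dlp} and \eqref{eq:rel} gives, for every graph, every $K$ and every $\Delta$ as in Theorem~\ref{thm:lower},
\begin{equation}\label{eq:main}
|\Ed|+\frac{\tc}{\Delta^2(\log\log n)^2}\ \lesssim\ S_\Delta\ \lesssim\ |\Ed|+\tc\Big(\frac1{\Delta^2}+\log\log n\Big).
\end{equation}
The term $|\Ed|$ only reflects $L\ge1$. If $M_0^2\asymp R\log n$, then $M\asymp M_0$ and $q\asymp1$, so
\begin{equation}\label{eq:tight}
S_\Delta\asymp|\Ed|+\frac{\tc}{\Delta^2}.
\end{equation}
For estimation the rates match on all graphs: once $L\ge CqM^2$,
\[
\inf_{\hat w}\sup_w\E\,\err(\hat w,w)\asymp\sqrt{\frac{\tc}{L|\Ed|}}.
\]

Finally, a change of estimator is necessary for these results.

\begin{theorem}\label{thm:sep}
For infinitely many $n$ there is a simple graph with $R\le5$, and scores with $b=8$ and $\Delta_1=1/2$, such that the following holds. If $C\log n\le L\le c\sqrt n/\log n$, then with probability at least $1-1/n$ both Rank Centrality and the MLE miss the best item.
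\end{theorem}

On these graphs Reversing Rank Centrality succeeds for all $L\ge C\log n$, by Theorem~\ref{thm:upper}(c). The proof is in Section~\ref{sec:sep}.

\begin{remark}[Computation]
For $x\ge0$, form a $0/1$ matrix with one row per comparison and $x_v$ columns per item $v$, with a one where the item takes part in the comparison. Its permanent is $N(x)\prod_vx_v!$. By \cite{JSV}, a randomized algorithm therefore computes \eqref{eq:est} within a factor $1\pm\varepsilon$ in time polynomial in $L|\Ed|$ and $1/\varepsilon$. A small multiple of $\Delta_K$ is enough accuracy for ranking. We do not claim the nearly linear running time of ordinary Rank Centrality.
\end{remark}

\section{Examples}

We report no simulations, and instead evaluate the bounds on three families.

\emph{Expanders and random graphs.} If $\lambda_2\gtrsim|\Ed|/n$, then \eqref{eq:nlogn} gives $M_0^2\asymp R\log n$, so $S_\Delta\asymp|\Ed|+n\log n/\Delta^2$. No density or maximum-degree assumption is needed. An Erd\H{o}s--R\'enyi graph with $np\ge C\log n$ has $\lambda_2\gtrsim np$ with high probability \cite{CFMW}, and adding edges only lowers $R$. So $npL\gtrsim\log n/\Delta_K^2$ suffices even after an adversary adds arbitrary edges before the outcomes are drawn. This removes the remaining logarithmic losses for that model in \cite{YCOM,YM,HLX}. We do not treat the outcome-adaptive adversary of \cite{YM}.

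\emph{Graphs with locality.} Take a discrete torus of fixed dimension $D\ge3$. Replace each vertex by $d\ge1$ items and each edge by a complete bipartite graph. Then $R_{ij}\asymp1/d$ for all $i\ne j$, so \eqref{eq:tight} holds. For constant $\Delta_K$, one comparison per edge suffices once $d\gtrsim\log n$. Here $\lambda_2\asymp d(d/n)^{2/D}$, so for logarithmic $d$ the conditions of \cite{YM,HLX} require $L$ to be a power of $n$.

\emph{The path.} Here $M_0^2\asymp M^2\asymp n$, so $S_\Delta\asymp n^2/\Delta^2$ when $\Delta\le c(\log\log n)^{-1/2}$. No factor $\log n$ appears.

\section{Conclusion and Future Work}

Up to powers of $\log\log n$, top-$K$ ranking on a graph costs $\tc/\Delta_K^2$ comparisons. We have not removed those powers in general. It remains open whether the factor $q$ is needed in Theorem~\ref{thm:upper}(b), and where the ranking threshold lies between $M_0^2$ and $M^2$ when they differ. A sharp mixing bound for the reversing walk would also be useful in practice.

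\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Algorithm Description}\label{sec:alg}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Reversing Rank Centrality.}
Draw each comparison as an arc from loser to winner, and place a walker at $r$. At each step, select each arc leaving the walker with probability $1/(Ld_{\max})$, and otherwise do nothing. If an arc is selected, move along it \emph{and reverse it}. Output the long-run fraction of time spent at each item.}}
\end{center}

Without the reversal this is Rank Centrality. We check that the output is \eqref{eq:est}; the rest of the proof uses only that formula.

Let $B$ be the set of items initially reachable from $r$. The walker stays in $B$. Each move preserves two facts: all of $B$ is reachable from the current item $i$, and the current win vector is $W+\delta_r-\delta_i$. Every orientation of the comparisons inside $B$ that gives this win vector can be reached, with the walker at $i$. To see this, first walk to $i$. The current and target orientations then differ on edge-disjoint directed cycles. Reverse each cycle by taking a shortest path to it, going around it, and returning along the reversed path. The transition matrix is symmetric, so the stationary law is uniform on these states.

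The items outside $B$ win only comparisons among themselves, which is the least possible total. Thus $N(W+\delta_r-\delta_i)=0$ for $i\notin B$. For $i\in B$, the comparisons between $B$ and its complement are forced. So $N(W+\delta_r-\delta_i)$ is the number of states with the walker at $i$, times a positive factor independent of $i$. This proves \eqref{eq:est}.

\subsection{Proof Outline}

Regard a set $H$ of individual comparisons as a multigraph on $[n]$. Write $\Lap_H$ for its Laplacian, $W_H$ for its win vector, and $R_H(v,T)$ for the effective resistance from $v$ to a set $T$. Label the endpoints of a comparison $e$ as $e^+,e^-$ in advance. Put $\beta=1+b$ and
\[
\mu_i^H(x)=\PP(W_H+\delta_i=x),\qquad \Lambda_H(T)=\sum_{x\in\mathbb Z^n}\max_{v\in T}\mu_v^H(x)\in[1,|T|].
\]
We omit $H$ when it contains all comparisons. Since $\PP(W=x)$ is proportional to $N(x)\prod_vw_v^{x_v}$,
\begin{equation}\label{eq:lr}
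u_i:=\frac{\hat w_i/\hat w_r}{w_i/w_r}=\frac{\mu_i(W+\delta_r)}{\mu_r(W+\delta_r)},
\qquad\text{and so}\qquad
\E\,\err(\hat w,w)\le\sum_x\max_i|\mu_i(x)-\mu_r(x)|.
\end{equation}
We must therefore show that the law of $W$ barely changes when one win is moved between items. We use three lemmas, proved in the following subsections. In each, $H$ and $J$ are disjoint sets of comparisons, and $J$ may be empty.

\begin{lemma}[Expansion]\label{lem:exp}
Let $T_1,\dots,T_m$ be nonempty sets of items with $T_m=[n]$. Suppose $\max_vR_H(v,T_k)\le\rho_k\le1/(8k)$ for $1\le k<m$. For each $f\in\mathbb R^H$ there are random variables $X_k(y)$, $y\in\mathbb Z^n$, depending only on the outcomes in $H$, such that for all $x$,
\begin{equation}\label{eq:id}
\sum_{e\in H}f_e\big(\mu_{e^+}^{H\cup J}(x)-\mu_{e^-}^{H\cup J}(x)\big)=\sum_{k=1}^m\E\,X_k(x-W_H),
\end{equation}
and for all $y$ and $p\ge2$,
\begin{equation}\label{eq:mom}
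\|X_k(y)\|_{L^p}\le(\beta^2pk)^{k/2}\,\|f\|_2\prod_{l=1}^{k-1}\sqrt{2\rho_l}\ \max_{v\in T_k}\mu_v^J(y).
\end{equation}
\end{lemma}

\begin{lemma}[One scale]\label{lem:scale}
Let $\kappa=10^{-4}\beta^{-2}$ and $t\ge1$. Let $(U_\tau)_{\tau\ge t}$ be nonempty sets of items, equal to $[n]$ for large $\tau$, with $|U_\tau|\le\eu^\tau$ and $\max_vR_H(v,U_\tau)\le\kappa/\tau$. Then $\Lambda_{H\cup J}(U_{2t})\le2\Lambda_J(U_t)$.
\end{lemma}

\begin{lemma}[Contraction]\label{lem:con}
If $\Lap_H\succeq a\Lap$ with $a>0$, then
\[
\sum_x\max_i|\mu_i^{H\cup J}(x)-\mu_r^{H\cup J}(x)|\le\frac{2\beta M}{\sqrt a}\,\Lambda_J([n]).
\]
In particular, $\Lambda_{H\cup J}([n])\le1+2\beta Ma^{-1/2}\Lambda_J([n])$.
\end{lemma}

\noindent\textbf{Proof of (a).}
Fix $i\ne j$. Apply Lemma~\ref{lem:exp} with $H$ all comparisons, $J=\emptyset$ and $m=\lceil13\log n\rceil$. For $k<m$ take $T_k=\{r\}$ and $\rho_k=R/L$. Let $f$ be the unit current from $i$ to $j$. Then $\|f\|_2^2=R_{ij}/L$, and the left side of \eqref{eq:id} is $\mu_i(x)-\mu_j(x)$. Put
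\[
a_{ij}=\beta\sqrt{2mR_{ij}/L},\qquad\alpha=2\beta\sqrt{mR/L}.
\]
For $c_1$ large we have $\alpha\le\eu^{-5}$, which also gives $\rho_k\le1/(8k)$.

Since $\mu_v^\emptyset$ is the point mass at $\delta_v$, \eqref{eq:mom} shows that $X_k(y)=0$ unless $y=\delta_v$ with $v\in T_k$. Divide \eqref{eq:id} by $\mu_r(x)$ and evaluate at $x=W+\delta_r$. This gives
\[
u_i-u_j=\sum_{k<m}\E[X_k(\delta_r)\mid W]+Z,\qquad \E|Z|\le\sum_v\E|X_m(\delta_v)|.
\]
With $p=2m/k$, the right side of \eqref{eq:mom} is at most $a_{ij}\alpha^{k-1}$. By Jensen's and Markov's inequalities, the $k$th term exceeds $\eu^ka_{ij}\alpha^{k-1}$ in absolute value with probability at most $\eu^{-2m}$. Also $\PP(|Z|>a_{ij})\le n\alpha^{m-1}\le\eu^{-2m}$.

Sum the geometric series and take a union bound. Outside an event of probability $n^2m\eu^{-2m}\le n^{-10}$, we get
\begin{equation}\label{eq:pair}
|u_i-u_j|\le4a_{ij}\quad\text{for all }i,j.
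\end{equation}
Since $u_r=1$ and $4a_{ir}\le1/2$, every $u_i$ is at least $1/2$. Hence $|\log u_i-\log u_j|\le8a_{ij}$. \qed

\medskip\noindent\textbf{Proof of (b).}
By \eqref{eq:rel}, choose $C_0\ge1$ with $\max\{R,M_0^2\}\le C_0M^2$. For $\tau\le\log n$, let $U_\tau$ be a maximal set containing $r$ whose pairwise resistances in $\G$ exceed $C_0M^2/\tau$. For $\tau>\log n$, let $U_\tau=[n]$. Then $|U_\tau|\le\eu^\tau$ by the definition of $M_0$. By maximality, every item is within resistance $C_0M^2/\tau$ of $U_\tau$.

Let $\tau_0=\min\{C_0M^2/R,\log n\}\ge1$, so that $U_{\tau_0}=\{r\}$. Let $s$ be the least integer with $2^s\tau_0>\log n$. Then $1\le s\lesssim q$.

Apply Lemma~\ref{lem:split} of Appendix~A with $4s\le2^j<8s$. Keep one part of the first partition whole and subdivide the other. This gives disjoint sets of comparisons $H_0,\dots,H_{2s}$ with
\[
\Lap_{H_0}\succeq\frac L4\Lap,\qquad\Lap_{H_l}\succeq\frac L{16s}\Lap\quad(1\le l\le2s).
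\]
These sets are used only in the analysis. For $c_1$ large, the hypothesis of Lemma~\ref{lem:split} holds, and so do $16sC_0M^2/L\le\kappa$ and $2\beta M\sqrt{16s/L}\le1/2$.

Start from $\Lambda_\emptyset(U_{\tau_0})=1$. Add $H_1,\dots,H_s$ in turn, using Lemma~\ref{lem:scale} with $t=\tau_0,2\tau_0,\dots,2^{s-1}\tau_0$. This gives $\Lambda_{H_1\cup\dots\cup H_s}([n])\le2^s$. Next add $H_{s+1},\dots,H_{2s}$. By Lemma~\ref{lem:con}, each addition turns a bound $\Lambda$ into $1+\Lambda/2$, so the final bound is at most $3$. Adding independent comparisons cannot increase $\Lambda$, by convexity of the maximum. Thus $\Lambda_J([n])\le3$ for the complement $J$ of $H_0$. Lemma~\ref{lem:con} with $H=H_0$ and \eqref{eq:lr} now give $\E\,\err\le12\beta M/\sqrt L$. \qed

\medskip\noindent\textbf{Proof of (c).}
Suppose $\err<\Delta_K/2$. If $i$ is in the top-$K$ set and $j$ is not, then
\[
u_iw_i-u_jw_j>w_i-w_j-\Delta_Kw_{\max}\ge0,
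\]
so $\hat w_i>\hat w_j$. The first claim follows from \eqref{eq:pair} with $j=r$, since $\Delta_K<1$. The second follows from (b), Markov's inequality and \eqref{eq:dlp}. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

The idea is to move the extra win along an electrical current. Doing so leaves a new extra win at the comparison used, which we move in turn along comparisons not yet used. No comparison occurs twice in a term, so every term is centered.

\emph{Generating functions.} Identify $\nu\in\mathbb R^n$ with the linear form $\sum_v\nu_vz_v$ in variables $z_1,\dots,z_n$. Let $p_e$ be the probability that $e^+$ wins $e$, and put
\[
\pi_e=p_ez_{e^+}+(1-p_e)z_{e^-},\quad d_e=z_{e^+}-z_{e^-},\quad Q_H=\prod_{e\in H}\pi_e,\quad
\xi_e=\frac{\mathbf 1\{e^+\text{ wins }e\}-p_e}{p_e(1-p_e)}.
\]
Then $z_vQ_H=\sum_x\mu_v^H(x)z^x$. The $\xi_e$ are independent and centered, with $|\xi_e|\le\beta$ and $\E[\xi_ez_{\text{winner of }e}]=d_e$.

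Below, $\sigma=(e_1,\dots,e_k)$ ranges over sequences of distinct elements of $H$, and $d_\sigma,\xi_\sigma$ denote products along $\sigma$. Independence gives
\begin{equation}\label{eq:gf}
d_\sigma Q_{H\setminus\sigma}=\E[\xi_\sigma z^{W_H}].
\end{equation}

\emph{Currents that avoid $\sigma$.} Let $|\sigma|=k<m$. If $\phi\in\mathbb R^n$ vanishes on $T_k$, Dirichlet's principle gives $\phi_v^2\le\rho_k\,\phi^\top\Lap_H\phi$ for all $v$. Each comparison thus carries at most a fraction $4\rho_k$ of this energy, and
\[
\phi^\top\Lap_{H\setminus\sigma}\phi\ge(1-4k\rho_k)\,\phi^\top\Lap_H\phi\ge\tfrac12\phi^\top\Lap_H\phi.
\]
Hence $R_{H\setminus\sigma}(v,T_k)\le2\rho_k$ for all $v$. The unit current from $v$ to the grounded set $T_k$ delivers a nonnegative amount to each vertex of $T_k$. Average these currents over $v=e_k^+,e_k^-$ with weights $p_{e_k},1-p_{e_k}$. We obtain a probability vector $h_\sigma$ supported on $T_k$ and a flow $f^\sigma$ with
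\begin{equation}\label{eq:route}
\pi_{e_k}=h_\sigma+\sum_{e\in H\setminus\sigma}f_e^\sigma d_e,\qquad\|f^\sigma\|_2^2\le2\rho_k.
\end{equation}
For $k=m$ the same identity holds with $h_\sigma=\pi_{e_m}$ and $f^\sigma=0$.

\emph{Iteration.} Define $A(e)=f_e$ and $A(\sigma,e)=A(\sigma)f_e^\sigma$. By induction,
\begin{equation}\label{eq:A}
\sum_{|\sigma|=k}A(\sigma)^2\le\|f\|_2^2\prod_{l=1}^{k-1}2\rho_l.
\end{equation}
Let $Y_k=\sum_{|\sigma|=k}A(\sigma)d_\sigma\pi_{e_k}Q_{H\setminus\sigma}$. Then $Y_1=Q_H\sum_ef_ed_e$ and $Y_{m+1}=0$. Substitute \eqref{eq:route} and use $Q_{H\setminus\sigma}=\pi_eQ_{H\setminus(\sigma,e)}$ to get
\[
Y_k=\sum_{|\sigma|=k}A(\sigma)d_\sigma h_\sigma Q_{H\setminus\sigma}+Y_{k+1}.
\]
Sum over $k$, multiply by $Q_J$, apply \eqref{eq:gf}, and take the coefficient of $z^x$. The result is \eqref{eq:id}, with
\begin{equation}\label{eq:X}
X_k(y)=\sum_{|\sigma|=k}A(\sigma)\,\xi_\sigma\sum_vh_\sigma(v)\mu_v^J(y).
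\end{equation}

\emph{Moments.} For fixed $y$, write $X_k(y)=\sum_{|S|=k}c_S\prod_{e\in S}\xi_e$. Each set $S$ has $k!$ orderings, so Cauchy--Schwarz gives
\[
\sum_Sc_S^2\le k!\,\Big(\max_{v\in T_k}\mu_v^J(y)\Big)^2\sum_{|\sigma|=k}A(\sigma)^2.
\]
A centered variable in $[-\beta,\beta]$ is dominated in convex order by $\beta\varepsilon$, where $\varepsilon$ is a uniform sign. Since $|X_k(y)|^p$ is convex in each $\xi_e$, replacing the $\xi_e$ one at a time by independent $\beta\varepsilon_e$ can only increase its mean. Bonami's inequality \cite{Bon} states that a degree-$k$ polynomial in independent signs has $L^p$ norm at most $(p-1)^{k/2}$ times its $L^2$ norm. Thus $\|X_k(y)\|_{L^p}\le\beta^kp^{k/2}(\sum_Sc_S^2)^{1/2}$. Together with \eqref{eq:A} and $k!\le k^k$, this proves \eqref{eq:mom}. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Put $t_k=\max\{t,k\}$, $T_k=U_{t_k}$ and $\rho_k=\kappa/t_k$. Choose $m\ge1$ with $T_m=[n]$. For $i\in U_{2t}$, let $f^i$ be the unit current in $H$ from $i$ to $U_t$. Then $\|f^i\|_2^2\le\kappa/t_0$, and $z_i=h^i+\sum_ef_e^id_e$ for a probability vector $h^i$ on $U_t$. By Lemma~\ref{lem:exp},
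\[
\mu_i^{H\cup J}(x)=\E\sum_vh^i(v)\mu_v^J(x-W_H)+\sum_{k=1}^m\E\,X_k^i(x-W_H).
\]
Move the maximum over $i$ and the sum over $x$ inside the expectations, and substitute $y=x-W_H$ there. This yields
\begin{equation}\label{eq:sc}
\Lambda_{H\cup J}(U_{2t})\le\Lambda_J(U_t)+\sum_{k=1}^m\sum_y\E\max_{i\in U_{2t}}|X_k^i(y)|.
\end{equation}

Since $t_l\ge t$ and $t_l\ge(l+1)/2$, we have
\[
\prod_{l=0}^{k-1}t_l\ge\max\{t^k,k!/2^k\}\ge\big(t_k/(2\eu)\big)^k.
\]
Take $p=2t_k/k\ge2$. Then \eqref{eq:mom} gives $\|X_k^i(y)\|_{L^p}\le(8\eu\beta^2\kappa)^{k/2}\max_{v\in T_k}\mu_v^J(y)$. Passing to the expected maximum over $i$ costs a factor $|U_{2t}|^{1/p}\le\eu^k$.

Moreover, $\Lambda_J(T_k)\le\eu^k\Lambda_J(U_t)$, because $T_k=U_t$ for $k\le t$ and $|T_k|\le\eu^k$ for $k>t$. The double sum in \eqref{eq:sc} is therefore at most $\Lambda_J(U_t)\sum_{k\ge1}(8\eu^5\beta^2\kappa)^{k/2}$. This is at most $\Lambda_J(U_t)$, since $8\eu^5\beta^2\kappa<1/4$. \qed

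\subsection{Proof of Lemma~\ref{lem:con}}

Let $f^i$ be the unit current in $H$ from $i$ to $r$. Use \eqref{eq:id} and \eqref{eq:X} with $m=1$. As in \eqref{eq:sc}, the quantity to be bounded is at most
\[
\sum_y\E\max_i\Big|\sum_{e\in H}f_e^i\,\xi_e\,c_e(y)\Big|,\qquad c_e(y)=p_e\mu_{e^+}^J(y)+(1-p_e)\mu_{e^-}^J(y).
\]
The variables $\xi_ec_e(y)$ are independent, centered and bounded by $\beta\max_v\mu_v^J(y)$. By convex order we may replace them by signs of that size. Jensen's inequality then replaces the signs by standard Gaussians $g_e$, at a cost of $\sqrt{\pi/2}\le2$. The sum is thus at most
\[
2\beta\,\Lambda_J([n])\ \E\max_i\Big|\sum_ef_e^ig_e\Big|.
\]
This Gaussian vector has covariance matrix $\big((\delta_i-\delta_r)^\top\Lap_H^\dagger(\delta_j-\delta_r)\big)_{i,j}\preceq a^{-1}\operatorname{Cov}(\eta)$. Adding an independent centered Gaussian vector turns it into $\eta/\sqrt a$. By Jensen's inequality, the last expectation is at most $\E\|\eta\|_\infty/\sqrt a\le M/\sqrt a$. \qed

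\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\textbf{Part (a).}
As in \cite{CS,JKSO}, we apply Fano's inequality to hypotheses that differ in one member of the top set. We choose the perturbations to be harmonic functions, which makes them harder to detect.

First let $K\le n/2$. Take a set attaining $M_0$, and discard elements if needed until at most $n-K+1$ remain. Since $n-K+1\ge\max\{2,\sqrt n\}$, the resulting set $T$ has $|T|\ge2$ and
\[
\rho\log|T|\ge M_0^2/2,\qquad\text{where }\rho=\min_{u\ne v\in T}R_{uv}.
\]
For $v\in T$, let $\phi^v\in[0,1]^n$ equal $1$ at $v$, vanish on $T\setminus\{v\}$, and be harmonic elsewhere.

The Schur complement of $\Lap$ onto $T$ is the Laplacian of a network with conductances $c_{uv}\ge0$ and unchanged effective resistances. Its diagonal entries are the energies of the $\phi^v$. Foster's identity for this network states that $\sum_{u<v}c_{uv}R_{uv}=|T|-1$. Hence
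\begin{equation}\label{eq:foster}
\sum_{v\in T}(\phi^v)^\top\Lap\phi^v=2\sum_{u<v}c_{uv}\le\frac{2|T|}\rho.
\end{equation}

Choose a set $A$ of $K-1$ items outside $T$, and put $a=2\Delta$. Let $\theta^0$ equal $a$ on $A$, $0$ on $T$, and $-a$ elsewhere. Hypothesis $v\in T$ has log scores $\theta^v=\theta^0+a\phi^v$. These lie in $[-a,2a]$, and $3a\le\log b$. They are at least $a$ on $A\cup\{v\}$ and at most $0$ elsewhere. So the top set is $A\cup\{v\}$, and since $a\le1/3$,
\[
\Delta_K\ge(\eu^a-1)\eu^{-2a}\ge a/2=\Delta.
\]
For $K>n/2$, run the construction with $n-K$ in place of $K$ and negate all log scores. Then $\Delta_K\ge(1-\eu^{-a})\eu^{-a}\ge\Delta$, and the top set again determines $v$.

Two Bernoulli laws with log odds $s,s'$ have Kullback--Leibler divergence at most $(s-s')^2/8$. Let $v$ be uniform on $T$. Its mutual information with the data is at most the average divergence from the law under $\theta^0$. By \eqref{eq:foster}, this is at most $(La^2/8)(2/\rho)=L\Delta^2/\rho$.

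If $P_e\le1/10$ under every hypothesis, Fano's inequality bounds the mutual information below by $0.9\log|T|-0.326\ge0.4\log|T|$. Therefore $L\ge M_0^2/(5\Delta^2)$. \qed

\medskip\noindent\textbf{Part (b).}
Put $\theta_i=\log(w_i/w_r)$, and define $\hat\theta$ likewise. Clipping $\hat w_i/\hat w_r$ to $[1/b,b]$ does not increase the error. After clipping, $\err\ge b^{-2}\|\hat\theta-\theta\|_\infty$ for every admissible $w$.

Give $\theta$ the prior law of $\eta/\sqrt L$. Let $\Lap_r$ be $\Lap$ with row and column $r$ deleted. The negative log posterior has Hessian between $L\Lap_r$ and $\frac54L\Lap_r$. By Lemma~\ref{lem:post} of Appendix~B,
\[
\E\|\hat\theta-\theta\|_\infty\ge\frac{\E\|\eta\|_\infty}{\sqrt{5L/4}}\ge\frac M{\sqrt{5L}}.
\]

It remains to discard inadmissible $\theta$. Let $D=\max_{i,j}(\theta_i-\theta_j)$. The Gaussian Poincar\'e inequality gives $\E D^2\le(M^2+R)/L\lesssim M^2/L$. On the event $D>\log b$,
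\[
\|\hat\theta-\theta\|_\infty\le\log b+D\le2D^2/\log b.
\]
That event thus contributes at most $CM^2/L$ to the Bayes risk. The worst-case risk over admissible $\theta$ is at least $M/\sqrt{5L}-CM^2/L$, which proves (b) for $c_4$ large. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{sec:sep}

\emph{The graph.} Take hubs $v_0,\dots,v_\ell$. Join each consecutive pair by a \emph{block} of $\ell$ internally disjoint paths with three edges each. Attach one pendant item to $v_\ell$. Then $n=2\ell^2+\ell+2$. Each block has resistance $3/\ell$, and every other item is adjacent to a hub, so $R\le5$.

Give every path the scores $1,2,4,1$, read in the direction of increasing hub index. Give the pendant item score $8$. Along a path, the later item wins on the three edges with probabilities $p=(\frac23,\frac23,\frac15)$. Let $X\in[0,1]^3$ be the corresponding empirical frequencies.

Fix a closed cube $\mathcal N\subset(0,1)^3$ centered at $p$. For $L\ge C\log n$, Hoeffding's inequality shows that with probability at least $1-1/(2n)$ every path has $X\in\mathcal N$, and the pendant item has empirical odds in $[4,16]$. On this event both estimators exist uniquely, and both give the pendant item at most $16$ times the score of $v_\ell$.

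\emph{The estimating equations.} For either estimator, the estimated log score increment $\hat d$ across a block solves $\sum_{\text{paths}}\Psi(X,\hat d)=0$, with $\Psi$ as follows.

For Rank Centrality, the stationary probability current is constant along each path and sums to zero over the block. Eliminating the two inner vertices gives
\[
\Psi(x,d)=\frac{x_1x_2x_3-\eu^d(1-x_1)(1-x_2)(1-x_3)}{D(x)},
\]
where $D(x)=x_2x_3+(1-x_1)x_3+(1-x_1)(1-x_2)$.

For the MLE, the likelihood equations say the same of the residual, that is, the observed minus the fitted frequency. So $\Psi(x,d)$ is the unique solution of $\sum_{l=1}^3\operatorname{logit}(x_l-\Psi)=d$.

In both cases $\Psi$ is smooth on $(0,1)^3\times\mathbb R$, strictly decreasing in $d$, and zero at $(p,0)$.

\emph{The bias.} Extend $\Psi(\cdot,0)$ from $\mathcal N$ to a smooth function $F$ on $[0,1]^3$. Taylor's formula gives
\[
\E F(X)=\frac\zeta L+O(L^{-3/2}),\qquad\zeta=\frac12\sum_lp_l(1-p_l)\,\partial_l^2F(p).
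\]

For Rank Centrality, the numerator of $\Psi(\cdot,0)$ is multilinear and vanishes at $p$. Its $l$th derivative there is $\frac{4}{45}/(p_l(1-p_l))$. Also $\sum_l\partial_lD(p)=2p_2-1=\frac13$. Hence $\zeta=-\frac4{135}D(p)^{-2}<0$.

For the MLE, put $a_l=1/(p_l(1-p_l))$, so that $(a_l)=(\frac92,\frac92,\frac{25}4)$, and let $a=\sum_la_l$. With $y=x-p$ and $\bar y=\sum_la_ly_l/a$, the defining equation gives
\[
F(x)=\bar y+\frac1{2a}\sum_l(2p_l-1)a_l^2(y_l-\bar y)^2+O(\|y\|^3).
\]
At $x=X$ we have $\E(y_l-\bar y)^2=(1/a_l-1/a)/L$. Therefore
\[
\zeta=\frac1{2a^2}\sum_l(2p_l-1)a_l(a-a_l)=-\frac3{4a^2}<0.
\]

\emph{Accumulation.} The average of $F(X)$ over a block depends on $3\ell L$ independent outcomes, each of which changes it by $O(1/(\ell L))$. Apply the bounded differences inequality to all blocks and both estimators. With probability at least $1-1/(2n)$, all these averages are within $O(\sqrt{\log n/(\ell L)})$ of their means. For $C\log n\le L\le c\sqrt n/\log n$, each is then at most $\zeta/(2L)$.

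The function $\Psi$ is decreasing in $d$ and Lipschitz on $\mathcal N\times[-1,0]$. So $\hat d\le-c'/L$ in every block, for an absolute constant $c'>0$. The estimated ratio of the pendant score to the score of $v_0$ is thus at most $16\exp(-c'\ell/L)$. This is less than $1$ when $c$ is small, so both estimators rank $v_0$ above the best item. \qed

\section*{Appendix A. Splitting the Comparisons}

\begin{lemma}\label{lem:split}
If $2^jR/L\le1/1200$, the set of all comparisons can be bisected recursively $j$ times so that every part $H$ at level $l\le j$ satisfies $\Lap_H\succeq2^{-l-1}L\Lap$.
\end{lemma}

\begin{proof}
We use the following theorem of Marcus, Spielman and Srivastava \cite[Corollary~1.5]{MSS}. If $\sum_ev_ev_e^\top=I$ and $\|v_e\|^2\le\varepsilon$ for all $e$, the vectors can be split into two classes, each with $\sum v_ev_e^\top\preceq(2^{-1/2}+\sqrt\varepsilon)^2I$. Taking complements, for $\varepsilon\le1$ each class also has $\sum v_ev_e^\top\succeq\frac12(1-5\sqrt\varepsilon)I$.

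Put $\varepsilon_l=2^{l+1}R/L$ and $a_l=\prod_{k<l}(1-5\sqrt{\varepsilon_k})$. The hypothesis gives $\sum_{k<j}5\sqrt{\varepsilon_k}\le1/2$, so $a_l\ge1/2$ for $l\le j$. We show by induction that parts at level $l$ satisfy $\Lap_H\succeq2^{-l}a_lL\Lap$. This holds for $l=0$. For such a part $H$, the vectors $(\Lap_H^\dagger)^{1/2}(\delta_{e^+}-\delta_{e^-})$, $e\in H$, decompose the identity on $\mathbf 1^\perp$ and have squared norms at most $\varepsilon_l$. The theorem then gives the claim at level $l+1$.
\end{proof}

\section*{Appendix B. Spread of a Posterior}

The following is a reverse form of Harg\'e's inequality \cite{Har}. We claim no novelty for it, and include a proof by Eldan's stochastic localization \cite{Eld}.

\begin{lemma}\label{lem:post}
Let $X$ have a smooth density $\eu^{-U}$ with $\lambda I\preceq\nabla^2U\preceq\Sigma^{-1}$ for some $\lambda>0$. Let $Z\sim N(0,\Sigma)$. For every norm and every point $a$, we have $\E\|X-a\|\ge\E\|Z\|$.
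\end{lemma}

\begin{proof}
After a linear change of variables, $\Sigma=I$. Observe $tX+B_t$, where $B$ is an independent Brownian motion. Let $x_t$ and $A_t$ be the conditional mean and covariance of $X$ given the observations up to time $t$. Then $dx_t=A_t\,d\tilde B_t$ for a Brownian motion $\tilde B$, and $x_t\to X$ in $L^2$.

The conditional negative log density has Hessian at most $(1+t)I$. The Cram\'er--Rao inequality thus gives $A_t\succeq(1+t)^{-1}I$.

The function $\Phi(t,x)=\E\|x-a+Z/\sqrt{1+t}\|$ is smooth, and is convex and Lipschitz in $x$. By It\^o's formula, $\Phi(t,x_t)$ has drift
\[
\tfrac12\operatorname{tr}\big[(A_t^2-(1+t)^{-2}I)\nabla_x^2\Phi\big]\ge0.
\]
Its martingale part is square integrable. Letting $t\to\infty$ gives $\E\|X-a\|\ge\E\|x_0-a+Z\|$. This is at least $\E\|Z\|$ by the symmetry of $Z$ and the triangle inequality.
\end{proof}

\end{document}
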